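\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{A short proof of greedy DAG recovery:\\ Bregman information and one chain of inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several polynomial-time methods for learning a directed acyclic graph (DAG) order the vertices greedily and then discard unnecessary edges. Rajendran, Kivva, Gao and Aragam showed that one such method, greedy forward-backward search (GFBS), recovers the true DAG under a minimality assumption when all variables have the same conditional Bregman information. The usual proof of such a result compares conditional scores, shows that the greedy order is topological, and then analyzes the pruning. We prove the full theorem from one chain of inequalities that passes through both phases of the algorithm. The proof uses no convexity and no monotonicity under conditioning, and it invokes minimality once, on the final output. The same chain shows that, for an arbitrary distribution, GFBS globally minimizes the largest local Bregman score.
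\end{abstract}

\section{Introduction}

A joint distribution usually does not determine the DAG that generated it, and searching over DAGs is expensive. Both difficulties can disappear when every variable is equally uncertain given its parents. This was first understood for linear models with equal error variances \citep{peters,ghoshal17,chen}, and then for nonparametric models with equal residual variances \citep{gao20}.

Rajendran, Kivva, Gao and Aragam \citep{rkga} placed these results in a score-based framework. Their algorithm, GFBS, repeatedly selects the vertex whose local score is smallest given the vertices already selected. It then deletes edges whose removal does not raise the score. Their main theorem \citep[Theorem~4.6]{rkga} says that this procedure returns the true DAG under minimality and equal Bregman information.

In this paper we give a simpler proof of that theorem. Write $S_i(A)$ for the score of vertex $i$ with parent set $A$, and $\tau$ for the common score of the true parent sets. Suppose that GFBS selects $v$ after the vertices in $T$ and eventually gives it the parent set $P$. Let $u\notin T$ be a vertex whose true parents all lie in $T$. If the output is correct on $T$, then
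\begin{equation}\label{eq:chain}
S_v(P)\;\le\;S_v(T)\;\le\;S_u(T)\;=\;\tau .
\end{equation}
The two inequalities are just the two rules of the algorithm. Minimality now forces $P$ to contain the true parents of $v$, and any further element would have been deleted.

\paragraph{Contributions}
\begin{itemize}
\item We prove the main theorem of \citep{rkga} under its original hypotheses, for every way of breaking ties and every order of testing edges (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}. It also covers the more general functionals of \citep[Appendix~D]{rkga}.
\item As by-products, we identify an objective that GFBS always minimizes globally, and we show that the minimality assumption cannot be weakened (Proposition~\ref{prop:extra}). Neither fact is used in the main proof.
\end{itemize}
The earlier proofs are already elementary. What we gain is a proof with fewer steps, and Section~\ref{sec:bg} lists the steps that are removed. Like the original theorem, all our statements concern population scores.

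\paragraph{Previous work}
The closest argument is \citep[Appendix~D]{rkga}, which extends those of Chen, Drton and Wang \citep{chen} and Gao, Ding and Aragam \citep{gao20}. We keep their idea of comparing the selected vertex with a source of the remaining graph. Later work has used entropy \citep{gao21}, the conditional risk of linear prediction \citep{shah}, and local Fisher information \citep{kang} as the score. These analyses also begin with a comparison of conditional scores, deduce that a source is selected, and then identify its parents. Induction on parent sets already recovered appears in the analysis of a different algorithm for Gaussian models \citep{shin}.

For linear models there is a second route to identifiability, which shows that the true DAG minimizes the total error of the linear regressions \citep{loh}; a short proof by determinants is given in \citep{chaudhuri}. The corresponding statement for Bregman scores is false (Example~\ref{ex:sum}), so that route cannot give Theorem~\ref{thm:main}. Finally, bounding a greedy choice by the first available element of a competing order is a classical device for min-max problems, as in Lawler's scheduling rule \citep{lawler} and the smallest-last ordering of Matula and Beck \citep{matula}. Proposition~\ref{prop:extra}(a) is an application of it.

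\section{Background}\label{sec:bg}

Let $X=(X_1,\dots,X_d)$ be a random vector and let $G$, the true graph, be a DAG on $[d]=\{1,\dots,d\}$. We call $G$ a \emph{Bayesian network} for $X$ if it satisfies the Markov property: given its parents, each variable is independent of its other non-descendants. A decomposable score assigns to each DAG $W$ the number $S(W)=\sum_i S_i(\pa_W(i))$, where $\pa_W(i)$ is the parent set of $i$ in $W$. As in \citep{rkga}, scores are real-valued.

\paragraph{The standard argument}
The simplest earlier proof of Theorem~\ref{thm:main} that we know is the one in \citep{rkga}. Written out in full, it has four steps.
\begin{enumerate}
\item[(i)] Omitting parents from a set of non-descendants cannot lower the score. This is derived from the fact that the mean minimizes expected Bregman divergence \citep{banerjee}.
\item[(ii)] By minimality and induction, each selected vertex is a source of the remaining graph.
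\item[(iii)] By minimality again, no true edge is deleted at any point of the backward phase. (This step is implicit in \citep{rkga}.)
\item[(iv)] By the Markov property, every false edge is deleted.
\end{enumerate}

\paragraph{Motivation}
Steps (ii) and (iii) exclude two ways of losing a true parent: it could be selected too late, or it could be pruned. In either case it is absent from the final parent set, so it suffices to bound the score of that set. This is what \eqref{eq:chain} does. Step (i) is then not needed, steps (ii) and (iii) become a single inference, and step (iv) is kept.

\paragraph{Notation}
We write $\pa(i)=\pa_G(i)$. The set $\nd(i)$ consists of the vertices other than $i$ that cannot be reached from $i$ by a directed path in $G$. For $A\subseteq[d]$, let $X_A=(X_j)_{j\in A}$.

\section{The GFBS algorithm}

With tolerance $\gamma=0$, Algorithm~1 of \citep{rkga} is the following.

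\paragraph{Forward phase}
Start with $T=\emptyset$. While $T\ne[d]$, select a vertex $v\notin T$ that minimizes $S_v(T)$, give it the parent set $T$, and add $v$ to $T$.

\paragraph{Backward phase}
Test each edge $j\to v$ once. If $A$ is the current parent set of $v$, delete the edge when $S_v(A\setminus\{j\})\le S_v(A)$.

\medskip
In \citep{rkga} the test compares total scores before and after the deletion. This is the same test, because only the summand at $v$ changes. A \emph{run} is an execution with any choice among tied minimizers and any order of the edge tests.

For a given run, let $T_v$ be the set of vertices selected before $v$, and let $P_v\subseteq T_v$ be the parent set of $v$ in the output. Deletions never raise a local score, and $v$ was a minimizer when it was selected. Hence, for any decomposable score,
\begin{equation}\label{eq:rules}
S_v(P_v)\le S_v(T_v)\le S_u(T_v)\qquad\text{for all }u\notin T_v .
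\end{equation}

\section{Bregman scores and identifiability}

\subsection{Bregman scores}

Let $\phi$ be strictly convex and differentiable on an open interval, and let the $X_i$ be integrable with values in that interval. The Bregman divergence of $\phi$ is $d_\phi(x,y)=\phi(x)-\phi(y)-(x-y)\phi'(y)$, and the Bregman information of a random variable $Z$ is $I_\phi(Z)=\E\,d_\phi(Z,\E Z)$. The \emph{Bregman score} has the local terms
\[
S_i(A)=\E\big[I_\phi(X_i\given X_A)\big]=\E\,d_\phi\big(X_i,\E[X_i\given X_A]\big).
\]
For $\phi(x)=x^2$ this is the residual variance $\E\var(X_i\given X_A)$.

Suppose that $G$ is a Bayesian network for $X$ and that $\pa(i)\subseteq A\subseteq\nd(i)$. By the Markov property, $X_i$ has the same conditional law given $X_A$ as given $X_{\pa(i)}$. Therefore
\begin{equation}\label{eq:markov}
S_i(A)=S_i(\pa(i))\qquad\text{whenever }\pa(i)\subseteq A\subseteq\nd(i).
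\end{equation}

\subsection{Recovery of the true DAG}

The hypotheses are Assumptions~4.3 and~4.4 of \citep{rkga}.

\begin{assumption}[Minimality]\label{as:min}
For every $i$ and every $Y\subseteq\nd(i)$ with $\pa(i)\not\subseteq Y$, we have $S_i(Y)>S_i(\pa(i))$.
\end{assumption}

\begin{assumption}[Equal Bregman information]\label{as:eq}
There is a constant $\tau>0$ such that $S_i(\pa(i))=\tau$ for every $i$.
\end{assumption}

\begin{theorem}[{\citep[Theorem~4.6]{rkga}}]\label{thm:main}
Let $G$ be a Bayesian network for $X$ that satisfies Assumptions~\ref{as:min} and~\ref{as:eq}. Then every run of GFBS with the Bregman score and $\gamma=0$ outputs $G$.
\end{theorem}

The possible runs depend only on $\phi$ and the law of $X$. Two DAGs that satisfy the hypotheses therefore both equal the output of any one run, which gives the following.

\begin{corollary}[{\citep[Corollary~4.7]{rkga}}]
For a given $\phi$, at most one Bayesian network for $X$ satisfies Assumptions~\ref{as:min} and~\ref{as:eq}.
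\end{corollary}

The proof of the theorem, in Appendix~\ref{app:main}, uses only \eqref{eq:rules}, \eqref{eq:markov} and the two assumptions. We record three consequences of this.

\begin{enumerate}
\item \emph{Other functionals.} Equation \eqref{eq:markov} holds whenever $S_i(A)$ is the expectation of a functional of the conditional law of $X_i$ given $X_A$. The proof applies unchanged to every such score, and the sign of $\tau$ is irrelevant. This includes the functionals $\nu\mapsto\min_y\int f(x,y)\,\nu(dx)$ of \citep[Appendix~D]{rkga}, as well as functionals that conditioning can increase.

\item \emph{Unequal information.} Put $\tau_i=S_i(\pa(i))$. Assumption~\ref{as:eq} can be replaced by the condition that $\tau_j\le\tau_i$ for every edge $j\to i$ of $G$. Indeed, the vertex $u$ chosen in the proof is $v$ or an ancestor of $v$, so \eqref{eq:chain} ends with $S_u(T)=\tau_u\le\tau_v$, which is all that is used. Relaxations of this kind are known; see \citep{ghoshal18,park,kang} and \citep[Appendix~G]{rkga}.

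\item \emph{Infinite values.} The proof never subtracts scores, so it remains valid if some incorrect parent sets have score $+\infty$. It shows that every parent set held during the backward phase has score $\tau$. The current total score is thus finite, and the two forms of the deletion test still agree.
\end{enumerate}

\section{Global optimality and sharpness}

Rajendran et al.\ ask to what extent GFBS minimizes the total score $S(W)$. The hypotheses of Theorem~\ref{thm:main} do not guarantee that it does.

\begin{example}\label{ex:sum}
Let $X_1$ and $\varepsilon$ be independent uniform signs, let $X_2=X_1/2+\varepsilon$, and take $\phi(x)=x^2$. Then $S_1(\emptyset)=S_2(\{1\})=1$ and $S_2(\emptyset)=5/4$. Both assumptions hold for the graph $1\to2$, which GFBS returns with total score $2$. However, the four values $\pm\frac12,\pm\frac32$ of $X_2$ each determine $X_1$, so $S_1(\{2\})=0$. The graph $2\to1$ has total score $5/4$.
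\end{example}

Since this model is linear, the optimality statement in \citep[Corollary~3.2]{rkga} should be read with linear regressions, as in \citep{loh}, in place of conditional variances. On the other hand, \eqref{eq:rules} gives global optimality once the sum is replaced by a maximum.

\begin{proposition}\label{prop:extra}
Consider GFBS with a Bregman score and $\gamma=0$.
\begin{enumerate}
\item[(a)] For any law of $X$, every run outputs a minimizer of $\max_i S_i(\pa_W(i))$ over all DAGs $W$.
\item[(b)] Let $G$ be a Bayesian network for $X$ that satisfies Assumption~\ref{as:eq}. Then every run outputs $G$ if and only if Assumption~\ref{as:min} holds.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:extra}. Unlike the proof of Theorem~\ref{thm:main}, it uses the convexity of $\phi$.

\section{Discussion}

The correctness of GFBS follows from an upper bound on the score of each final parent set, and the algorithm supplies that bound by construction. That the greedy order is topological comes out as a consequence. Analytic properties of the score remain important for checking Assumption~\ref{as:min} in a concrete model, which is the role played by the comparison lemmas of \citep{chen,shah,kang} in their settings. In view of Example~\ref{ex:sum}, it would be interesting to characterize the noise distributions for which the true DAG also minimizes the total Bregman score.

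\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a run. We show that $P_v=\pa(v)$ by induction along the order of selection. Suppose this holds for every vertex of $T=T_v$. Then no edge of $G$ enters $T$ from outside, so $T\subseteq\nd(i)$ for all $i\notin T$.

Starting at $v$, move to a true parent outside $T$ for as long as there is one. Since $G$ is acyclic, we stop at some $u\notin T$ with $\pa(u)\subseteq T$. By \eqref{eq:rules}, \eqref{eq:markov} and Assumption~\ref{as:eq},
\[
S_v(P_v)\le S_v(T)\le S_u(T)=S_u(\pa(u))=S_v(\pa(v)).
\]
As $P_v\subseteq T\subseteq\nd(v)$, Assumption~\ref{as:min} gives $\pa(v)\subseteq P_v$.

Consequently, when an edge $j\to v$ with $j\notin\pa(v)$ was tested, both sets compared lay between $\pa(v)$ and $T$. They had equal scores by \eqref{eq:markov}, so the edge was deleted. Hence $P_v=\pa(v)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:extra}}\label{app:extra}

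\begin{proof}
We first recall the standard fact that Bregman scores are monotone:
\begin{equation}\label{eq:mono}
S_i(B)\le S_i(A)\qquad\text{whenever }A\subseteq B\subseteq[d]\setminus\{i\}.
\end{equation}
To see this, put $a=\E[X_i\given X_A]$ and $b=\E[X_i\given X_B]$. Expanding the definition of $d_\phi$ gives
\[
d_\phi(x,a)=d_\phi(x,b)+d_\phi(b,a)+(x-b)\big(\phi'(b)-\phi'(a)\big).
\]
Integrate in $x$ against the conditional law of $X_i$ given $X_B$. Both $a$ and $b$ are functions of $X_B$, and this law has mean $b$, so the last term vanishes. The middle term is nonnegative by convexity. Taking expectations proves \eqref{eq:mono}.

(a) Fix a run, a vertex $v$ and a DAG $W$. Let $u$ be the first vertex outside $T_v$ in a topological order of $W$, so that $\pa_W(u)\subseteq T_v$. By \eqref{eq:rules} and \eqref{eq:mono},
\[
S_v(P_v)\le S_u(T_v)\le S_u(\pa_W(u))\le\max_i S_i(\pa_W(i)).
\]
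Now take the maximum over $v$.

(b) One direction is Theorem~\ref{thm:main}. For the other, suppose that Assumption~\ref{as:min} fails. Then there are $i$ and $Y\subseteq\nd(i)$ with $\pa(i)\not\subseteq Y$ and $S_i(Y)\le\tau$. By \eqref{eq:mono} and \eqref{eq:markov},
\[
S_k(A)\ge S_k(\nd(k))=\tau\qquad\text{for all }k\text{ and all }A\subseteq\nd(k).
\]
Hence the forward phase may follow any topological order of $G$: after each prefix, all remaining vertices have score at least $\tau$, and the next one has score $\tau$ by \eqref{eq:markov}.

The set $\nd(i)$ contains the parents of $i$ and of each of its own members, so we can choose this order with $T_i=\nd(i)$. Every set $A$ with $Y\subseteq A\subseteq\nd(i)$ satisfies $\tau\le S_i(A)\le S_i(Y)\le\tau$. If the backward phase begins with the edges from $\nd(i)\setminus Y$ to $i$, it therefore deletes all of them. At least one is an edge of $G$, so this run does not output $G$.
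\end{proof}

\end{document}
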